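# Sparse Recovery of Diffusion Dynamics from the Zeros of the Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse drift parameter in $\mathbb R^p$ from $N$ independent trajectories, each sampled at $n$ times in $[0,1]$, when the trajectories cross zeros of the diffusion coefficient. Existing guarantees for this sampling scheme assume ellipticity and decay no faster than $N^{-1/2}$. We show that a zero of order $q$ raises the effective sample size from $N$ to $Nn^{2-1/q}$. A Lasso with regularised weights has error of order $\sqrt{s\log p/(Nn^{2-1/q})}+\sqrt s/n$ once $N\gtrsim s\log p$. In a stochastic regression model, we prove that the first term is minimax optimal and compute the limit of the rescaled Fisher information, which is carried by the zero set. In the same model with a simple zero, the Lasso built on the discretised likelihood has error at least of order $(\log n)^{-2}$, whatever the number of trajectories and the tuning parameter.

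## 1 INTRODUCTION

When the noise of a stochastic differential equation is non-degenerate, a short trajectory carries a bounded amount of information about the drift, however finely it is sampled. This paper concerns noise that switches off at certain states. We consider

$$\mathrm dX_t=-b_\theta(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=0,\qquad \sigma(x)=\operatorname{diag}\big(g_1(x_1),\dots,g_d(x_d)\big),\tag{1}$$

where $W$ is a Brownian motion in $\mathbb R^d$, the functions $g_l$ are known and may vanish, and $b_\theta$ is affine in a sparse parameter $\theta\in\mathbb R^p$. The data are $N$ independent copies of $X$, sampled on $[0,1]$ with step $\Delta=1/n$.

Bayraktar and Dion-Blanc [2026] analyse a likelihood-based Lasso for such data under uniform ellipticity. Their simulations also include $g_l(y)=y/\sqrt{1+y^2}$, which vanishes at the origin, and they report that the estimator still works. We ask what such zeros do to the statistical problem.

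The answer is suggested by a short calculation. One increment has signal of order $\Delta$ and noise of order $\sqrt\Delta\,(|g_l|+\Delta)$. A path crossing a zero of order $q$ spends about $n^{1-1/q}$ steps in the region $|g_l|\lesssim\Delta$, and each of these steps has information of order $n$. One crossing should therefore be worth $n^{2-1/q}$ trajectories of an elliptic model. We prove that this is the correct order, and that likelihood weights can fail to recover it.

**Related work.** For ergodic elliptic diffusions, the Lasso is studied by Ciołek et al. [2025] and Amorino et al. [2025]. Dexheimer and Jeszka [2026] reach the continuous-record minimax rate for discretely observed Ornstein–Uhlenbeck processes, with a first-order discretisation error. For repeated trajectories, Nakakita [2025] obtains the minimax rate $\sqrt{s\log(p/s)/N}$ in the continuously observed Ornstein–Uhlenbeck model. For general Lipschitz dictionaries, Bayraktar and Dion-Blanc [2026] obtain $\sqrt{ds/N}+d\sqrt{s^3/n}$ when $N\gtrsim sd^2p^2$, up to logarithms. In all these bounds, finer sampling leaves the stochastic term unimproved.

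Faster drift rates are known for hypoelliptic systems in which some coordinates have no noise anywhere [Ditlevsen and Samson, 2019, Gloter and Yoshida, 2020, Iguchi et al., 2023]. There, the information per unit time for the drift of a once-integrated coordinate has order $n^2$, the limit of our order as $q\to\infty$. Our diffusion matrix can be invertible almost everywhere.

It is also classical that laws of scalar diffusions can become mutually singular in finite time [Cherny and Urusov, 2006], as happens when a square-root process reaches zero [Overbeck, 1998]. These results concern continuous records. The high-frequency results of Ning [2026] and Ning and Shimizu [2026] treat zeros that are never reached, and give the usual rate. We know of no earlier rate or information formula for zeros that are crossed, even when $p=1$.

Several of our tools are borrowed: data-driven penalty loadings [Belloni et al., 2012], the small-ball and transfer arguments for restricted eigenvalues [Lecué and Mendelson, 2017, Oliveira, 2016], and the Malliavin representation of the score [Gobet, 2001].

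**Our Contribution.**

- **Fast rates without ellipticity:** Replacing $g_l^{-2}$ by $(g_l^2+\Delta^2)^{-1}$ gives a Lasso with effective sample size $Nn^{2-1/q}$. It requires only $N\gtrsim s\log p$ trajectories (Corollary 3.3).
- **Minimax optimality:** In a stochastic regression model we verify all the assumptions and prove a matching lower bound (Theorem 4.1).
- **Exact information:** In that model, the Fisher information divided by $n^{2-1/q}$ converges to an explicit integral over the zero set (Theorem 4.2).
- **Failure of likelihood weights:** In that model with $q=1$, the Lasso with weights $g_l^{-2}$ converges at best logarithmically in $n$, uniformly in $N$ (Theorem 4.3).

**Organisation of the paper.** Section 2 defines the setting and the estimator, and Section 3 gives the general upper bound. Section 4 treats the regression model. The longer proofs are in Sections A and B.

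## 2 MODEL AND ESTIMATION METHOD

We observe $X^{(j)}_{t_i}$ for $j\in[N]$ and $t_i=i\Delta$, $0\le i\le n$. Put

$$V_i^{(j)}=\big(X^{(j)}_{t_{i+1}}-X^{(j)}_{t_i}\big)/\Delta .$$

Sums over $i$ run from $0$ to $n-1$ unless stated otherwise.

### 2.1 ASSUMPTIONS AND NOTATIONS

The drift is $b_\theta=\phi_0+\sum_{k=1}^p\theta_k\phi_k=\phi_0+\Phi\theta$. We write $b=b_{\theta_0}$ for the true drift, $\mathcal A$ for the corresponding generator, and $b_l$, $\phi_{k,l}$, $X^l$ for components. Let $\mathcal D$ be the set of $l\in[d]$ such that $\phi_{k,l}\not\equiv0$ for some $k\ge1$. Sums over $l$ run over $\mathcal D$. We fix $q\ge1$ and set

$$m=n^{2-1/q}.$$

A $\mathcal C^2$ function $f$ is called *$\ell$-regular* if $\|\nabla f\|_2\le\ell$ and $\mathbb E\exp(|\mathcal Af(X_t)|/\ell)\le2$ for all $t\le1$. Constants are $0$-regular. Below, $L\ge1$ and $\kappa\in(0,1]$ are fixed.

**Assumption 1** (Regularity). *Each $g_l$ is $L$-Lipschitz and bounded by $L$. The drift $b$ is $L$-Lipschitz. For $l\in\mathcal D$ and $k\in[p]$, $b_l$ is $L$-regular and $\phi_{k,l}$ is $L_{k,l}$-regular, with $\sum_lL_{k,l}^2\le L^2$.*

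**Assumption 2** (Sparsity). *The support $S$ of $\theta_0$ has at most $s$ elements, where $s\ge1$.*

**Assumption 3** (Occupation). *For all $r\ge\Delta$,*

$$\frac1n\sum_{i,l}\mathbb E\big[F_{i,l}\,;\ |g_l(X^l_{t_i})|\le r\big]\le Lr^{1/q},$$

*both for $F_{i,l}=\phi_{k,l}^2(1+b_l^2)(X_{t_i})$ with any $k\in[p]$, and for $F_{i,l}=\frac ns\int_{t_i}^{t_{i+1}}(\mathcal Ab_l)^2(X_t)\,\mathrm dt$.*

Let $\mathcal Z_l=\{\zeta:\ |g_l(y)|\le L|y-\zeta|^q\text{ for all }y\}$ be the set of zeros of $g_l$ of order at least $q$.

**Assumption 4** (Crossings). *For every unit vector $u\in\mathbb R^p$ there are stopping times $\tau_l$, with $X^l_{\tau_l}\in\mathcal Z_l$ and $|b_l(X_{\tau_l})|\le L$ on $\{\tau_l\le1/2\}$, such that*

$$\mathbb P\Big(\sum_l(\Phi u)_l(X_{\tau_l})^2\,\mathbf 1_{\{\tau_l\le1/2\}}\ge\kappa\Big)\ge\kappa .$$

**Remark 2.1.** Assumption 3 is a weighted form of the statement that the time spent within distance $r$ of a zero of order $q$ is $O(r)$. Assumption 4 is an identifiability condition on the zero set. Neither requires the crossing speed $|b_l|$ to be bounded below.

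Define the weights $w_l(x)=(g_l(x_l)^2+\Delta^2)^{-1}$ and, for arrays indexed by $(i,j,l)$,

$$\langle f,h\rangle_{n,N}=\frac1{nN}\sum_{i,j,l}w_l(X^{(j)}_{t_i})\,f^{(j)}_{i,l}\,h^{(j)}_{i,l}.$$

The associated norm is $\|\cdot\|_{n,N}$. A vector field $f$ is identified with the array $f_l(X^{(j)}_{t_i})$.

### 2.2 ESTIMATOR

Slow crossings give some trajectories very large total weight. We account for this through the loadings

$$\Psi_k^2=m+\frac1{nN}\sum_{i,j,l}(w_l\phi_{k,l}^2)(X^{(j)}_{t_i})\Big(1+w_l(X^{(j)}_{t_i})\,\Delta^2\,(V^{(j)}_{i,l})^2\Big).$$

With $|\theta|_\Psi=\sum_k\Psi_k|\theta_k|$, the estimator is

$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\big\{\|V+b_\theta\|_{n,N}^2+\lambda|\theta|_\Psi\big\}.\tag{2}$$

This is an ordinary weighted Lasso. It does not require locating the crossings.

## 3 THEORETICAL STUDY OF THE ESTIMATOR

### 3.1 HIGH PROBABILITY RANDOM SETS

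By Itô's formula, $V_i+b(X_{t_i})=\xi_i+\rho_i$ on the coordinates in $\mathcal D$, where

$$\xi_i=\frac1\Delta\int_{t_i}^{t_{i+1}}\big[I_d-(t_{i+1}-t)\nabla b(X_t)\big]\sigma(X_t)\,\mathrm dW_t,\qquad \rho_i=-\frac1\Delta\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\,\mathcal Ab(X_t)\,\mathrm dt .$$

Near a zero, the fluctuation of the drift is as large as the direct noise, which is why it is included in the martingale term $\xi$. For $K\ge1$ and $\mu\in(0,1]$, define

$$\begin{aligned}
\mathcal T_{\rm mart}&=\big\{|\langle\phi_k,\xi\rangle_{n,N}|\le\lambda\Psi_k/4\ \text{ for all }k\in[p]\big\},\\
\mathcal T_{\rm disc}&=\big\{\|\rho\|_{n,N}^2\le Ks\lambda^2\big\},\\
\mathcal T_{\rm comp}&=\Big\{\sum_{k\in S}\Psi_k^2\le Ksm\Big\}\cap\Big\{\|\Phi u\|_{n,N}^2\ge\mu m\|u\|_2^2\ \text{ whenever }|u|_\Psi\le8\sqrt{Ksm}\,\|u\|_2\Big\}.
\end{aligned}$$

The gain over the elliptic case comes from the factor $m$ in the restricted eigenvalue.

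### 3.2 ORACLE INEQUALITY

**Theorem 3.1.** *On $\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp}$,*

$$\|b_{\widehat\theta}-b\|_{n,N}^2+\lambda\sqrt m\,\|\widehat\theta-\theta_0\|_1\le\frac{36Ks\lambda^2}{\mu},\qquad\|\widehat\theta-\theta_0\|_2\le\frac{8\lambda}{\mu}\sqrt{\frac{Ks}m}.$$

**Theorem 3.2.** *Let Assumptions 1–4 hold and let $\varepsilon\in(0,1)$. There are constants $C_0,K,\mu$, depending only on $(L,\kappa,q,\varepsilon)$, with the following property. If*

$$N\ge C_0s\log(2p),\qquad n^{1/q}\ge C_0\big(s+\log(N|\mathcal D|)\big),\tag{3}$$

*and $\lambda\ge\lambda_0:=C_0\sqrt{\log(2p)/N}+n^{-1/(2q)}$, then $\mathbb P(\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp})\ge1-\varepsilon$.*

These theorems are proved in Sections A.2 and A.3.

### 3.3 CONVERGENCE RATES

**Corollary 3.3.** *Under Assumptions 1–4 and (3), the estimator with $\lambda=\lambda_0$ satisfies, with probability at least $1-\varepsilon$,*

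$$\|\widehat\theta-\theta_0\|_2+\frac{\|\widehat\theta-\theta_0\|_1}{\sqrt s}\le C\left(\sqrt{\frac{s\log(2p)}{Nn^{2-1/q}}}+\frac{\sqrt s}n\right),$$

*where $C$ depends only on $(L,\kappa,q,\varepsilon)$.*

*Proof.* Combine Theorems 3.1 and 3.2, and note that $n^{-1/(2q)}m^{-1/2}=1/n$. □

The first term dominates when $N\le n^{1/q}\log(2p)$. For a simple zero it equals $\sqrt{s\log(2p)/(nN)}$, as if all $nN$ increments were independent regression samples with unit noise. With only $N\asymp s\log(2p)$ trajectories, the error is already $O(n^{-1+1/(2q)})$ with probability $1-\varepsilon$.

## 4 APPLICATION TO STOCHASTIC REGRESSION

Bayraktar and Dion-Blanc [2026] fit to climate data a model of De Gregorio et al. [2025], in which a target is driven by Ornstein–Uhlenbeck predictors. We give the target the degenerate volatility of their simulations, raised to an integer power $q\ge1$. Thus $X=(Z,Y)\in\mathbb R^p\times\mathbb R$ starts at $0$ and solves

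$$\mathrm dZ_t=-Z_t\,\mathrm dt+\mathrm dB_t,\qquad\mathrm dY_t=-(Y_t+\theta^TZ_t)\,\mathrm dt+g(Y_t)\,\mathrm dW_t,\qquad g(y)=\Big(\frac y{\sqrt{1+y^2}}\Big)^q,\tag{4}$$

where $B$ and $W$ are independent Brownian motions. Let

$$\Theta_s=\{\theta\in\mathbb R^p:\ \|\theta\|_0\le s,\ 1\le\|\theta\|_2\le2\}.$$

Some lower bound on $\|\theta\|_2$ is needed, since $Y\equiv0$ when $\theta=0$.

The bracket of $\partial_{z_k}$ with the drift field is $-\partial_{z_k}-\theta_k\partial_y$. By the theorem of Hörmander [1967], the process therefore has transition densities, and the density $\mathsf p_t(z,y)$ of $X_t$ is jointly smooth in $(t,z,y)$ for $t>0$.

### 4.1 MINIMAX RATE

**Theorem 4.1.** *Consider model (4).*

1. *Assumptions 1–4 hold for every $\theta_0\in\Theta_s$, with $|\mathcal D|=1$ and with $L,\kappa$ depending only on $q$.*
2. *There is $c=c(q)>0$ such that, for $s\ge2$, $p\ge16s$ and $N\ge(s+\log p)\log p$,*

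$$\inf_{\bar\theta}\ \sup_{\theta\in\Theta_s}\ \mathbb P_\theta\left(\|\bar\theta-\theta\|_2\ge c\sqrt{\frac{s\log(p/s)}{Nn^{2-1/q}}}\right)\ge\frac13,$$

*where the infimum is over all estimators.*

Hence the minimax rate in probability is $\sqrt{s\log p/(Nn^{2-1/q})}$, and (2) attains it, whenever $s\geq2$, $p\ge\max(16s,s^2)$ and $C(s+\log p)\log p\le N\le n^{1/q}\log p$.

### 4.2 FISHER INFORMATION

Let $\mathcal I_n(\theta)$ be the Fisher information of one sampled trajectory, that is, the sum of the expected informations of its $n$ transitions.

**Theorem 4.2.** *Fix $p$ and $\theta\in\Theta_p$. As $n\to\infty$,*

$$\frac{\mathcal I_n(\theta)}{n^{2-1/q}}\longrightarrow\frac{\pi}{q\sin\frac\pi{2q}}\int_0^1\!\!\int_{\mathbb R^p}\left(\frac{12}{\|\theta\|_2^2+\mathbf 1_{\{q=1\}}(\theta^Tz)^2}\right)^{1-\frac1{2q}}zz^T\,\mathsf p_t(z,0)\,\mathrm dz\,\mathrm dt .$$

*The limit is finite and positive definite.*

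The limit involves the density only on $\{y=0\}$. The term $\|\theta\|_2^2$ comes from the unobserved motion of the predictors between sampling times. The squared crossing speed $(\theta^Tz)^2$ appears only for a simple zero, whose informative region is crossed in a bounded number of steps.

### 4.3 FAILURE OF THE LIKELIHOOD WEIGHTS

In model (4), the estimator of Bayraktar and Dion-Blanc [2026] is

$$\widetilde\theta_\lambda\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\left\{\frac1N\sum_{j=1}^N\sum_{i=1}^{n-1}\frac{\big(Y^{(j)}_{t_{i+1}}-Y^{(j)}_{t_i}+\Delta\,(Y^{(j)}_{t_i}+\theta^TZ^{(j)}_{t_i})\big)^2}{g(Y^{(j)}_{t_i})^2}+\lambda\|\theta\|_1\right\}.$$

We have removed the term $i=0$, which is undefined. All other terms are almost surely finite.

**Theorem 4.3.** *Let $q=1$. Fix $p$, $\varepsilon\in(0,1)$ and $\theta_0\in\Theta_p$ with at least three non-zero entries. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $N\ge1$,*

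$$\mathbb P\Big(\|\widetilde\theta_\lambda-\theta_0\|_2\ge\frac c{(\log n)^2}\ \text{ for every }\lambda\ge0\text{ and every minimiser}\Big)\ge1-\varepsilon .$$

The cause is that $g(Y_{t_i})^{-2}$ has tail index $1/2$. A few observations dominate the contrast for every $N$. Those made shortly after time $0$ receive large weights although their signal-to-noise ratio is bounded.

**Remark 4.4.** Theorem 4.3 does not contradict the simulations of Bayraktar and Dion-Blanc [2026]. There each coordinate is an autonomous scalar diffusion with non-zero drift at the origin, so it leaves the zero and never returns. Repeated crossings arise when coordinates interact, as in (4).

## 5 CONCLUSION AND LIMITATIONS

Crossed zeros of the volatility make fine sampling a substitute for replication, and a floor of size $\Delta^2$ in the weights suffices to exploit them.

The upper bound assumes a known diagonal volatility and observations without measurement error. The lower bound and the information formula are proved only for model (4). We have not determined the minimax rate for $N\gg n^{1/q}\log p$, nor constructed an estimator attaining the constant in Theorem 4.2. The proof of Theorem 4.3 uses the first observations, so it does not cover variants that discard an initial time window.

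## References

C. Amorino, F. Pina, and M. Podolskij. Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. *Electron. J. Stat.*, 19(2), 2025.

E. Bayraktar and C. Dion-Blanc. Sparse recovery of diffusion dynamics: handling high-dimensionality in repeated short trajectories. *UAI*, PMLR 337:469–490, 2026.

A. Belloni, D. Chen, V. Chernozhukov, and C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80(6), 2012.

A. Cherny and M. Urusov. On the absolute continuity and singularity of measures on filtered spaces: separating times. In *From Stochastic Calculus to Mathematical Finance*. Springer, 2006.

G. Ciołek, D. Marushkevych, and M. Podolskij. On Lasso estimator for the drift function in diffusion models. *Bernoulli*, 31(3), 2025.

A. De Gregorio, D. Frisardi, S. Iacus, and F. Iafrate. Adaptive elastic-net estimation for sparse diffusion processes. *Stat. Inference Stoch. Process.*, 28(3), 2025.

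L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

N. Dexheimer and N. Jeszka. Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176, 2026.

S. Ditlevsen and A. Samson. Hypoelliptic diffusions: filtering and inference from complete and partial observations. *J. R. Stat. Soc. B*, 81(2), 2019.

A. Gloter and N. Yoshida. Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164, 2020.

E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7(6), 2001.

L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119, 1967.

Y. Iguchi, A. Beskos, and M. Graham. Parameter inference for degenerate diffusion processes. arXiv:2307.16485, 2023.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19(3), 2017.

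S. Nakakita. Sparse estimation for the drift of high-dimensional Ornstein–Uhlenbeck processes with i.i.d. paths. arXiv:2510.21505, 2025.

B. Ning. Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479, 2026.

B. Ning and Y. Shimizu. Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611, 2026.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

L. Overbeck. Estimation for continuous branching processes. *Scand. J. Stat.*, 25(1), 1998.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

---

# Supplementary Material

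## A PROOFS FOR SECTION 3

In this section, $c,C>0$ depend only on $(L,\kappa,q,\varepsilon)$ and may change from line to line.

### A.1 TECHNICAL LEMMAS

We use two elementary facts. First, a continuous local martingale with $M_0=0$ satisfies

$$\mathbb P\big(\sup_t|M_t|\ge x,\ \langle M\rangle_\infty\le v\big)\le2e^{-x^2/(2v)}.\tag{5}$$

Second, if a measure $\nu$ and a function $g$ satisfy $\nu(|g|\le r)\le Ar^{1/q}$ for all $r\ge r_0$, then

$$\int\frac{\mathrm d\nu}{g^2+r_0^2}=\int_0^\infty\frac{2r\,\nu(|g|\le r)}{(r^2+r_0^2)^2}\,\mathrm dr\le CAr_0^{1/q-2}.\tag{6}$$

For $r_0=\Delta$ the right-hand side is $CAm$.

**Lemma A.1.** *Let $l\in\mathcal D$, $h\in(0,1]$, and let $\tau\le1-h$ be a stopping time. Put $I=[\tau,\tau+h]$, $\gamma_0=|g_l(X^l_\tau)|$ and $\beta=b_l(X_\tau)$. Under Assumption 1, outside an event of probability at most $Ce^{-c/h}$,*

$$\sup_I|b_l(X_t)-\beta|\le1,\qquad\sup_I|X^l_t-X^l_\tau|\le C(\gamma_0+h+h|\beta|),\tag{7}$$

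$$\sup_I|g_l(X^l_t)|\le C\big(\gamma_0+h+|X^l_{\tau+h}-X^l_\tau|\big).\tag{8}$$

*Proof.* By Jensen's inequality,

$$\mathbb E\exp\Big(\frac1{Lh}\int_I|\mathcal Ab_l(X_t)|\,\mathrm dt\Big)\le\frac1h\int_0^1\mathbb Ee^{|\mathcal Ab_l(X_t)|/L}\,\mathrm dt\le\frac2h .$$

The martingale part of $b_l(X)$ has bracket at most $L^4h$ on $I$. Markov's inequality and (5) give the first bound in (7).

Let $\gamma=\sup_I|g_l(X^l_t)|$ and $M_t=\int_\tau^tg_l(X^l)\,\mathrm dW^l$ for $t\in I$. Apply (5) with $x=r/(8L)$ and $v=hr^2$ to each $r\in\{2h,4h,\dots\}$ with $r\le2(L+1)$. There are at most $C\log(2/h)$ such values, and one of them satisfies $r/2\le\gamma+h\le r$. Hence, outside an event of probability $Ce^{-c/h}$, we have $\sup_I|M|\le(\gamma+h)/(4L)$.

Writing $R=\sup_I|X_t^l-X^l_\tau|$, we then have

$$\gamma\le\gamma_0+LR,\qquad R\le h|\beta|+h+\frac{\gamma+h}{4L},\qquad h|\beta|\le|X^l_{\tau+h}-X^l_\tau|+h+\frac{\gamma+h}{4L}.$$

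The first two inequalities give the second bound in (7). All three together give (8). □

**Lemma A.2.** *Let Assumptions 1 and 4 hold, and put $h=2n^{-1/q}$. Let $u$ be a unit vector with $\|u\|_0\le\bar s$, and suppose $n^{1/q}\ge C(\bar s+\log|\mathcal D|)$. Then one trajectory satisfies*

$$\mathbb P\big(\|\Phi u\|_{n,1}^2\ge cm\big)\ge\kappa/2 .$$

*The constants do not depend on $\bar s$.*

*Proof.* We may assume $h\le1/4$. Take the stopping times of Assumption 4 and apply Lemma A.1 at each $\tau_l\wedge\frac12$. Outside an event of probability $C|\mathcal D|e^{-c/h}\le\kappa/4$, the following holds for every $l$ with $\tau_l\le1/2$. On $I_l=[\tau_l,\tau_l+h]$, the coordinate $X^l$ stays within $Ch$ of a point of $\mathcal Z_l$. Therefore $|g_l|\le L(Ch)^q\le C\Delta$ and $w_l\ge cn^2$ on $I_l$.

Each $I_l$ contains at least $\lfloor nh\rfloor\ge n^{1-1/q}$ grid points. With $f=\Phi u$, it follows that

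$$\|f\|_{n,1}^2\ge cm\sum_{l:\,\tau_l\le1/2}\Big(\tfrac12f_l(X_{\tau_l})^2-O_l^2\Big),\qquad O_l=\mathbf 1_{\{\tau_l\le1/2\}}\sup_{t\in I_l}|f_l(X_t)-f_l(X_{\tau_l})|.$$

By Itô's formula and the Cauchy–Schwarz and Doob inequalities, the same oscillation for $\phi_{k,l}$ has second moment at most $ChL_{k,l}^2$. Minkowski's inequality gives $\mathbb E\sum_lO_l^2\le Ch\|u\|_1^2\le Ch\bar s$. So $\sum_lO_l^2\le\kappa/4$ outside an event of probability $\kappa/4$, and Assumption 4 concludes the proof. □

### A.2 PROOF OF THEOREM 3.1

Put $u=\widehat\theta-\theta_0$, so that $V+b_{\widehat\theta}=\xi+\rho+\Phi u$. Minimality in (2) gives

$$\|\Phi u\|_{n,N}^2+2\langle\Phi u,\xi+\rho\rangle_{n,N}\le\lambda\big(2|u_S|_\Psi-|u|_\Psi\big).$$

On $\mathcal T_{\rm mart}$ we have $2|\langle\Phi u,\xi\rangle_{n,N}|\le\frac\lambda2|u|_\Psi$. Also $2|\langle\Phi u,\rho\rangle_{n,N}|\le\frac12\|\Phi u\|^2_{n,N}+2\|\rho\|^2_{n,N}$. On the intersection of the three sets, therefore,

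$$\|\Phi u\|_{n,N}^2+\lambda|u|_\Psi\le4\lambda|u_S|_\Psi+4\|\rho\|_{n,N}^2\le4\lambda\sqrt{Ks}\,\big(\sqrt m\,\|u\|_2+\lambda\sqrt{Ks}\big).\tag{9}$$

If $\sqrt m\|u\|_2\le\lambda\sqrt{Ks}$, the $\ell_2$ bound holds. Otherwise, the right-hand side of (9) is at most $8\lambda\sqrt{Ksm}\|u\|_2$. Then $u$ belongs to the cone in $\mathcal T_{\rm comp}$, so $\mu m\|u\|_2^2\le8\lambda\sqrt{Ksm}\|u\|_2$, which is again the $\ell_2$ bound. Substituting it in (9) and using $\Psi_k\ge\sqrt m$ gives the other bound. □

### A.3 PROOF OF THEOREM 3.2

We discard six events, each of probability at most $\varepsilon/6$.

**The loadings.** Let $\Omega_{n,N}$ be the event that (7) and (8) hold on every sampling interval, for all $j$ and $l$. Its complement has probability at most $CnN|\mathcal D|e^{-cn}\le\varepsilon/6$, by (3).

On $\Omega_{n,N}$, (7) gives $1+w_l\Delta^2V_{i,l}^2\le C(1+b_l(X_{t_i})^2)$. Assumption 3 and (6) yield $\mathbb E[\Psi_k^2;\Omega_{n,N}]\le Cm$. By Markov's inequality, after discarding two more events and for $K$ large enough,

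$$\sum_{k\in S}\Psi_k^2\le Ksm,\qquad\max_k\Psi_k^2\le Kpm.\tag{10}$$

**The discretisation set.** By the Cauchy–Schwarz inequality, $\rho_{i,l}^2\le\frac\Delta3\int_{t_i}^{t_{i+1}}(\mathcal Ab_l)^2(X_t)\,\mathrm dt$. Assumption 3 and (6) give

$$\mathbb E\|\rho\|^2_{n,N}\le Cs\Delta^2m=Csn^{-1/q}\le Cs\lambda^2 .$$

Thus $\mathbb P(\mathcal T_{\rm disc}^c)\le\varepsilon/6$ for $K$ large enough. This fixes $K$.

**The martingale set.** The variable $N\langle\phi_k,\xi\rangle_{n,N}$ is the terminal value of a continuous local martingale whose bracket is at most

$$2\Delta\sum_{i,j,l}(w_l\phi_{k,l})^2(X^{(j)}_{t_i})\Big(\sup_{[t_i,t_{i+1}]}g_l(X^{(j),l}_t)^2+L^4\Delta^2\Big).$$

By (8), this is at most $C_1N\Psi_k^2$ on $\Omega_{n,N}$. Under (10), $\Psi_k^2$ lies in one of at most $C\log(2p)$ intervals $[2^{r-1}m,2^rm]$. Apply (5) for each $k$ and $r$, with $v=C_1N2^rm$ and $x^2=Cv\log(2p)$. After discarding an event of probability $\varepsilon/6$, we obtain

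$$|\langle\phi_k,\xi\rangle_{n,N}|\le C\Psi_k\sqrt{\log(2p)/N}\quad\text{for all }k.$$

This implies $\mathcal T_{\rm mart}$ when $C_0$ is large enough.

**The compatibility condition.** Let $G_j$ be the Gram matrix of trajectory $j$ and $\widehat G=N^{-1}\sum_jG_j$, so that $\|\Phi u\|_{n,N}^2=u^T\widehat Gu$. Let $c_1\le1$ be the constant in the conclusion of Lemma A.2, and set

$$\mu=c_1\kappa/8,\qquad\bar s=1+\lceil64Ks/\mu\rceil .$$

By (3) and Lemma A.2, each set $\{G:u^TGu\ge c_1m\|u\|_2^2\}$ with $\|u\|_0\le\bar s$ has probability at least $\kappa/2$ under the law of $G_1$.

A family of $N\ge r$ quadratic polynomials in $r$ variables has at most $(CN/r)^r$ sign patterns [Warren, 1968]. The shatter coefficient of our class of sets is therefore at most $\Pi=(CpN/\bar s)^{\bar s}$. By the Vapnik–Chervonenkis inequality [Devroye et al., 1996, Theorem 12.5], all empirical frequencies are within $t$ of their means outside an event of probability $8\Pi e^{-Nt^2/32}$. For $t=\kappa/4$, this is at most $\varepsilon/6$ by (3). On the remaining event, $A=\widehat G-2\mu mI_p$ satisfies $u^TAu\ge0$ for every $\bar s$-sparse $u$.

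Now let $u\ne0$ be arbitrary. Let $v$ equal $|u|_\Psi\operatorname{sign}(u_k)e_k/\Psi_k$ with probability $\Psi_k|u_k|/|u|_\Psi$. Then $\mathbb Ev=u$, and $v^TAv\le|u|_\Psi^2$ because $A_{kk}\le\Psi_k^2$. The average $\bar v$ of $\bar s$ independent copies of $v$ is $\bar s$-sparse, so

$$0\le\mathbb E\,\bar v^TA\bar v\le(1-1/\bar s)\,u^TAu+|u|_\Psi^2/\bar s .$$

Hence $u^T\widehat Gu\ge2\mu m\|u\|_2^2-|u|_\Psi^2/(\bar s-1)$. On the cone defining $\mathcal T_{\rm comp}$, this is at least $\mu m\|u\|_2^2$. □

## B PROOFS FOR SECTION 4

Fix $\theta$ with $a=\|\theta\|_2\in[1,2]$ and a unit vector $u$. For $x=(z,y)$, write

$$U_t=\theta^TZ_t,\qquad\beta_t=Y_t+U_t,\qquad w(x)=\frac1{g(y)^2+\Delta^2},\qquad Q(x)=1+y^2+(\theta^Tz)^2+(u^Tz)^2 .$$

For the process started at $x$, the notation $F=O(r)$ means that $\|F\|_{L^k}\le C_kQ(x)^{C_k}r$ for every $k$. Unless stated otherwise, constants depend only on $q$ and on the order of the moment.

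### B.1 TECHNICAL LEMMAS

The coefficients of (4) are smooth with bounded derivatives, so the solution is smooth in the Malliavin sense. For an adapted direction $v=(v^B,v^W)$, let $D_v$ be the directional derivative and let $\delta(v)=\int (v^B)^T\mathrm dB+\int v^W\mathrm dW$. We use the duality formula [Nualart, 2006, Section 1.3]

$$\mathbb E[G\,D_vF]=\mathbb E\big[F\,(G\delta(v)-D_vG)\big].\tag{11}$$

Define $J_t$ by $\log J_t=\int_0^tg'(Y)\,\mathrm dW-\int_0^t(1+\frac12g'(Y)^2)\,\mathrm dt'$. The suprema of $J$ and $1/J$ over $[0,1]$ have all moments bounded, uniformly in the starting point.

We take $v^B=-(\alpha'+\alpha)\theta$, where $\alpha\ge0$ is deterministic with $\alpha(0)=0$, and either $v^W=0$ or $v^W=g(Y)$. Differentiating (4) gives

$$D_vZ_t=-\alpha(t)\theta,\qquad D_vY_t=J_t\int_0^tJ^{-1}\big(g(Y)v^W+a^2\alpha\big)\,\mathrm dt',\tag{12}$$

$$D_v\log J_t=\int_0^tg''(Y)D_vY\,\mathrm dW+\int_0^tg'(Y)\big(v^W-g''(Y)D_vY\big)\,\mathrm dt'.\tag{13}$$

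The integrand in (12) is non-negative for both choices of $v^W$.

**Lemma B.1.** *Let $T\in(0,1]$.*

1. *From any starting point, $Y_T/T^{3/2}$ has a density that is bounded by $C$ and is $\frac12$-Hölder with constant $C$.*
2. *From the starting point $0$, for every integer $k\ge0$ and every $r>0$,*

$$\mathbb E\big[Q(X_T)^k;|Y_T|\le r\big]\le C_krT^{-3/2},\qquad\mathbb E\big[(u^TZ_T)^2Q(X_T)^k;|Y_T|\le r\big]\le C_krT^{-1/2}.$$

*If constants may depend on $p$, the same bounds hold with $\|z\|_2^2$ replacing $(u^Tz)^2$ throughout.*

*Proof.* Take $\alpha(t)=t/\sqrt T$ and $v^W=0$ on $[0,T]$, and put $\Gamma=D_vY_T$. By (12) and (13),

$$\delta(v)=O(1),\quad\sup_{t\le T}D_vY_t=O(T^{3/2}),\quad\Gamma^{-1}=O(T^{-3/2}),\quad\frac{|D_v\Gamma|}\Gamma\le2\sup_{t\le T}|D_v\log J_t|=O(1).$$

None of these bounds involves $Q(x)$. For $\psi\in\mathcal C_b^1$ and a polynomial $G$ in $X_T$, (11) gives $\mathbb E[\psi'(Y_T)G]=\mathbb E[\psi(Y_T)H]$, where

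$$H=G\delta(v)/\Gamma-D_v(G/\Gamma),\qquad\|H\|_{L^2}\le CT^{-3/2}\big(\|G\|_{L^4}+\|D_vG\|_{L^4}\big).$$

With $G=1$, the density in part 1 equals $y\mapsto\mathbb E[T^{3/2}H;\,Y_T>T^{3/2}y]$. It is bounded, and the Cauchy–Schwarz inequality then gives the Hölder bound.

For part 2, choose $\psi$ with $\psi'\ge\mathbf 1_{[-r,r]}$ and $0\le\psi\le3r$. Use that $Q(X_T)$ and $D_vQ(X_T)$ are $O(1)$, while $u^TZ_T$ and $D_v(u^TZ_T)$ are $O(\sqrt T)$. The proof with $\|z\|_2^2$ is identical. □

Put $F_k(x)=((u^Tz)^2+\sqrt\Delta)\,Q(x)^k$. For the process started at $0$ and all $r\ge\Delta$, we claim that

$$\frac1n\sum_i\mathbb E\big[F_k(X_{t_i});|g(Y_{t_i})|\le r\big]\le C_kr^{1/q},\qquad\frac1n\sum_i\mathbb E\big[(wF_k)(X_{t_i})\big]\le C_km.\tag{14}$$

If $r\le2^{-q/2}$, then $|g(y)|\le r$ implies $|y|\le\sqrt2\,r^{1/q}$. The first bound follows from Lemma B.1, because $\frac1n\sum_{i\ge1}(t_i^{-1/2}+\sqrt\Delta\,t_i^{-3/2})\le C$ and the term $i=0$ equals $\Delta^{3/2}$. For larger $r$, moment bounds suffice. The second bound follows from the first and (6).

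The next lemma describes the score of one transition, uniformly in the distance to the zero. Define

$$\bar\Gamma(x)=\int_0^\Delta g\big(y-(y+\theta^Tz)t\big)^2\,\mathrm dt+\frac{a^2\Delta^3}{12}.$$

If $|g(y)|\ge2q\Delta|y+\theta^Tz|$, the integrand is at least $g(y)^2/4$. Otherwise $1/w(x)\le C\Delta^2Q(x)$. In both cases,

$$\Delta/\bar\Gamma(x)\le CQ(x)w(x).\tag{15}$$

**Lemma B.2.** *For the process started at $x$, there is a function $\dot\ell$ of $X_\Delta$ such that $\partial_u\mathbb E_\theta F(X_\Delta)=\mathbb E_\theta[F(X_\Delta)\dot\ell\,]$ for all $F\in\mathcal C_b^1$, where $\partial_u$ is the derivative in $\theta$ along $u$. For an integer $k=k(q)$,*

$$\mathbb E\dot\ell^{\,2}\le C\Delta\,(wF_k)(x),\qquad\mathbb E\dot\ell^{\,4}\le Cm\Delta\,(wF_k)(x),\qquad\Big|\mathbb E\dot\ell^{\,2}-\frac{\Delta^2(u^Tz)^2}{\bar\Gamma(x)}\Big|\le C\Delta^{5/4}(wF_k)(x).$$

*Proof.* All integrals and suprema are over $[0,\Delta]$. Put $\varsigma=w(x)^{-1/2}\in[\Delta,\sqrt2]$. Take $\alpha(t)=t(\Delta-t)/2$ and $v^W=g(Y)$, and note that $\int\alpha=\int\alpha'^2=\Delta^3/12$. Let

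$$\Gamma=D_vY_\Delta,\qquad A=-\partial_uY_\Delta=J_\Delta\int J_t^{-1}u^TZ_t\,\mathrm dt .$$

*Step 1: expansions.* The Burkholder and Gronwall inequalities give $\sup|Y_t-y|=O(\sqrt\Delta|g(y)|+\Delta)$. It follows that

$$\sup|g(Y_t)|=O(\varsigma),\qquad\sup|Y_t-y+\beta_0t|=O(\sqrt\Delta\,\varsigma).$$

Since also $\sup|J_\Delta/J_t-1|=O(\sqrt\Delta)$, we obtain

$$\Gamma=\bar\Gamma+O(\Delta^{3/2}\varsigma^2),\qquad A=\Delta\,u^Tz+O(\Delta^{3/2}).\tag{16}$$

*Step 2: $\Gamma^{-1}=O(\Delta^{-1}\varsigma^{-2})$.* By the moment bounds on $J$, it suffices to treat $\Gamma_0=\int(g(Y)^2+a^2\alpha)$. We always have $\Gamma_0\ge\Delta^3/12$, which settles the case $|g(y)|\le\Delta$. If $|g(y)|>\Delta$, then

$$\sup|g(Y_t)-g(y)|\,/\,|g(y)|=O(\sqrt\Delta+\Delta/\varsigma)=O(\sqrt{\Delta/\varsigma}).$$

By Markov's inequality of order $4k$, the event $\{\inf|g(Y_t)|<|g(y)|/2\}$ has probability at most $C_kQ^{C_k}(\Delta/\varsigma)^{2k}$. On this event $\Delta\varsigma^2/\Gamma_0\le12(\varsigma/\Delta)^2$, and off it $\Delta\varsigma^2/\Gamma_0\le8$. This bounds the $k$-th moment.

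*Step 3: the score.* Since $\alpha(\Delta)=0$, we have $D_vZ_\Delta=0$. Hence $\partial_uF(X_\Delta)=-(A/\Gamma)D_vF(X_\Delta)$. By (11), we may take

$$\dot\ell=\mathbb E\big[-(A/\Gamma)\delta(v)+D_v(A/\Gamma)\ \big|\ X_\Delta\big].$$

Equations (12) and (13) give $\sup D_vY=O(\Delta\varsigma^2)$ and $\sup|D_v\log J|=O(\Delta\varsigma)$. Consequently $D_v\Gamma=O(\Delta^2\varsigma^3)$ and $D_vA=O(\Delta^2\varsigma)$. With Step 2, this gives $D_v(A/\Gamma)=O(\Delta/\varsigma)$.

*Step 4: the leading term is observable.* Consider the trapezoidal residual

$$\eta=Y_\Delta-y+\frac\Delta2(\beta_0+\beta_\Delta)=\int g(Y)\,\mathrm dW-\int\alpha'\,\mathrm d\beta,$$

which is a function of $X_\Delta$. Since $\mathrm d\beta=-(\beta+U)\,\mathrm dt+g(Y)\,\mathrm dW+\theta^T\mathrm dB$,

$$\delta(v)-\eta=-\int\alpha\,\theta^T\mathrm dB+\int\alpha'g(Y)\,\mathrm dW-\int\alpha'(\beta+U)\,\mathrm dt=O(\Delta\varsigma).$$

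Moreover $\delta(v)=O(\sqrt\Delta\,\varsigma)$. Itô's isometry for $\delta(v)$ and Step 1 then give $\mathbb E\eta^2=\bar\Gamma+O(\Delta^{3/2}\varsigma^2)$. Combining these estimates with (15), (16) and Steps 2 and 3,

$$\dot\ell=-\frac{\Delta\,u^Tz}{\bar\Gamma}\,\eta+O(\Delta/\varsigma),$$

and the first term is $O(\sqrt\Delta\,|u^Tz|/\varsigma)$.

The first claimed bound follows at once. The second uses in addition $\Delta w\le n\le m$. For the third, expand the square and use $2\sqrt\Delta\,|u^Tz|\le\Delta^{1/4}((u^Tz)^2+\sqrt\Delta)$. □

### B.2 PROOF OF THEOREM 4.1

#### B.2.1 Verification of the Assumptions

Here $d=p+1$, $\mathcal D=\{d\}$, $\phi_{k,d}(x)=z_k$ and $b_d(x)=y+\theta^Tz$. We have $\mathcal A\phi_{k,d}=-z_k$ and $\mathcal Ab_d=-y-2\theta^Tz$. Furthermore,

$$e^tY_t=-\int_0^te^{t'}U_{t'}\,\mathrm dt'+M_t,\qquad M_t=\int_0^te^{t'}g(Y_{t'})\,\mathrm dW_{t'} .\tag{17}$$

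Since $|g|\le1$, the variables $Y_t$, $U_t$ and $Z_t^k$ are uniformly sub-Gaussian. This gives Assumption 1, and Assumption 2 is immediate.

Assumption 3 for the dictionary is (14) with $u=e_k$. For its second part, note that

$$\mathbb E\Big[n\int_{t_i}^{t_{i+1}}(\mathcal Ab_d)^2(X_t)\,\mathrm dt\ \Big|\ X_{t_i}\Big]\le C\big(Y_{t_i}^2+U_{t_i}^2+\Delta\big).$$

The last two terms are covered by (14) with $u=\theta/a$. For the first, $y^2\le2r^{2/q}$ when $|g(y)|\le r\le2^{-q/2}$, and moment bounds cover larger $r$.

For Assumption 4, fix a smooth function $\chi$ with $\chi(0)=0$ and $\chi\ge2$ on $[\frac14,\frac12]$, such that

$$\int_0^{1/4}e^t\chi(t)\,\mathrm dt\le-4,\qquad\int_0^{1/2}e^t\chi(t)\,\mathrm dt\ge4 .$$

The process $U/a$ is a standard Ornstein–Uhlenbeck process and has full support among continuous paths starting at $0$. By compactness of $[1,2]$, the event $\{\sup_{[0,1/2]}|U-\chi|\le1\}$ has probability at least $c$, uniformly in $a$. Given $U$, the process $M$ is a martingale with $\langle M\rangle_{1/2}<1$. Thus $\sup_{[0,1/2]}|M|\le2$ with conditional probability at least $3/4$.

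On these two events, (17) gives $Y_{1/4}>0>Y_{1/2}$. The first zero $\tau$ of $Y$ after time $1/4$ then satisfies $\tau\le1/2$ and $1\le U_\tau\le L$, provided $L\ge1+\sup_{[0,1/2]}|\chi|$. Set $\tau_d=\tau$ if $\tau\le1/2$ and $|U_\tau|\le L$, and $\tau_d=1$ otherwise.

With $c_u=u^T\theta/a$, write $u^TZ=c_uU/a+\sqrt{1-c_u^2}\,G$, where $G$ is a standard Ornstein–Uhlenbeck process independent of $(U,Y)$. Since $\tau\ge1/4$, with conditional probability at least $c$ we have $|G_\tau|\ge1/2$ and $c_uG_\tau\ge0$. In that case $|u^TZ_\tau|\ge1/2$, which proves Assumption 4.

#### B.2.2 The Lower Bound

Choose $s-1$ disjoint blocks in $\{2,\dots,p\}$, each of size $R=\lfloor(p-1)/(s-1)\rfloor$. Then $R\ge16$ and $\log R\ge\frac12\log(p/s)$. Draw one index $k_r$ uniformly from each block, independently, and put

$$\theta=e_1+\omega\sum_{r=1}^{s-1}e_{k_r},\qquad\omega^2=\frac{c_0\log R}{Nm},$$

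with $c_0\le1$ to be chosen. Since $(s-1)\omega^2\le1$, we have $\theta\in\Theta_s$.

Fix such a $\theta$ and one block $r$. Let $u=e_{k_r}$ and $\theta'=\theta-\omega u$. The segment $[\theta',\theta]$ lies in $\Theta_s$, and the functions $Q$ along it are comparable up to absolute constants. Let $\Lambda$ be the likelihood ratio of the data for $\theta$ against $\theta'$. We claim that, for $c_0$ small enough,

$$\mathbb P_\theta(\Lambda>\sqrt R)\le1/4.\tag{18}$$

Let $f_1$ and $f_0$ be the one-step densities from $x$ under $\theta$ and $\theta'$. For $k\in\{2,4\}$,

$$h_k(x):=\int\big|f_1^{1/k}-f_0^{1/k}\big|^k\le\omega^k\sup_{\vartheta\in[\theta',\theta]}\mathbb E_\vartheta|\dot\ell|^k.\tag{19}$$

To see this, integrate the identity of Lemma B.2 along the segment and extend it to indicators by a monotone class argument. For a Borel set $E$, the function $P(t)=\mathbb P_{\theta'+t\omega u}(X_\Delta\in E)$ is then absolutely continuous, with derivative $\omega\,\mathbb E[\dot\ell;X_\Delta\in E]$. Hölder's inequality gives

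$$\big|\partial_t(P+\epsilon)^{1/k}\big|^k\le\omega^k\,\mathbb E\big[|\dot\ell|^k;X_\Delta\in E\big]\quad\text{for every }\epsilon>0 .$$

Integrate in $t$, let $\epsilon\to0$, and sum over a finite partition. Refining the partition gives (19), by martingale convergence and Fatou's lemma.

Put $H_k=\sum_{i,j}\mathbb E_\theta h_k(X^{(j)}_{t_i})$. Lemma B.2, (14) and $N\ge(\log p)^2$ give

$$H_2\le CN\omega^2m=Cc_0\log R,\qquad H_4\le CN\omega^4m^2\le Cc_0^2 .$$

Write $\Lambda=\prod_{i,j}\Lambda_{ij}$ as a product of one-step ratios. Where $f_1>16f_0$, we have $f_1\le16(f_1^{1/4}-f_0^{1/4})^4$. Hence $\mathbb P_\theta(\max\Lambda_{ij}>16)\le16H_4$.

Let $D_{ij}=1-\Lambda_{ij}^{-1/2}$. Given the past, $D_{ij}$ has mean $h_2/2$ and second moment at most $h_2$. If $\Lambda_{ij}\le16$, then $D_{ij}\le3/4$ and

$$\log\Lambda_{ij}=-2\log(1-D_{ij})\le2D_{ij}+8D_{ij}^2 .$$

By orthogonality of martingale differences, $\mathbb E_\theta|\sum(2D_{ij}+8D_{ij}^2)|\le2\sqrt{H_2}+9H_2$. Therefore

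$$\mathbb P_\theta(\Lambda>\sqrt R)\le16H_4+\frac{4\sqrt{H_2}+18H_2}{\log R}\le C\sqrt{c_0},$$

which proves (18).

Given an estimator $\bar\theta$, let $\hat k_r$ maximise $\bar\theta_k$ over block $r$. By (18),

$$\mathbb P_\theta(\hat k_r=k_r)\le\sqrt R\,\mathbb P_{\theta'}(\hat k_r=k_r)+\tfrac14 .$$

The vector $\theta'$ does not depend on $k_r$. Averaging over $k_r$ bounds the probability of success by $R^{-1/2}+\frac14\le\frac12$. Under the prior, the expected fraction of wrong blocks is thus at least $1/2$, so this fraction is at least $1/4$ with probability at least $1/3$.

Each wrong block contributes at least $\omega^2/2$ to $\|\bar\theta-\theta\|_2^2$. Hence $\|\bar\theta-\theta\|_2^2\ge(s-1)\omega^2/8$ with probability at least $1/3$. □

### B.3 PROOF OF THEOREM 4.2

Constants may now depend on $p$. By Lemma B.2 and (14),

$$\frac{u^T\mathcal I_n(\theta)u}m=\frac1{nm}\sum_{i\ge1}\mathbb E\Big[(u^TZ_{t_i})^2\frac\Delta{\bar\Gamma(X_{t_i})}\Big]+O(\Delta^{1/4}).\tag{20}$$

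Fix $R\ge1$. By (15), Lemma B.1 and (6), the following regions contribute little to the sum in (20) when $n$ is large.

- The times $t_i<1/R$ contribute at most $CR^{-1/2}$.
- The region $\|z\|_2>R$ contributes at most $CR^{-2}$, as one sees by inserting the factor $\|z\|_2^2/R^2$.
- In the region $|y|>R\Delta^{1/q}$ we have $w\le C(g^2+R^{2q}\Delta^2)^{-1}$. By (6) with $r_0=R^q\Delta$, it contributes at most $CR^{1-2q}$.

On the remaining region, substitute $y=\Delta^{1/q}\upsilon$. Its contribution is

$$\frac1n\sum_{t_i\ge1/R}\int_{\|z\|_2\le R}\int_{-R}^R\frac{(u^Tz)^2\,\mathsf p_{t_i}(z,\Delta^{1/q}\upsilon)}{\Delta^{-3}\bar\Gamma(z,\Delta^{1/q}\upsilon)}\,\mathrm d\upsilon\,\mathrm dz .$$

The denominator is at least $1/12$ and converges uniformly to

$$\upsilon^{2q}+\frac{a^2}{12}\quad\text{if }q\ge2,\qquad\Big(\upsilon-\frac{\theta^Tz}2\Big)^2+\frac{a^2+(\theta^Tz)^2}{12}\quad\text{if }q=1 .$$

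Let $n\to\infty$ using the continuity of $\mathsf p$, and then let $R\to\infty$ by monotone convergence. The stated formula follows from

$$\int_{\mathbb R}\frac{\mathrm d\upsilon}{\upsilon^{2q}+\gamma}=\frac{\pi}{q\sin\frac\pi{2q}}\,\gamma^{\frac1{2q}-1},\qquad\gamma>0 .$$

The limit is finite by (14) and (15).

For positivity, return to the proof of Lemma A.2 with $\bar s=p$. With probability at least $\kappa/2$, there are at least $n^{1-1/q}$ grid points at which $|g(Y)|\le C\Delta$, $|\beta|\le L+1$ and $(u^TZ)^2\ge\kappa/4$. At these points $\bar\Gamma\le C\Delta^3$. The sum in (20) is therefore bounded below by a positive constant. □

### B.4 PROOF OF THEOREM 4.3

Constants may depend on $p$, $\theta_0$ and $\varepsilon$, but not on $n$ or $N$. Sums over $i$ start at $1$.

Since $|S|\ge3$, there is a unit vector $u$ supported on $S$ and orthogonal to both $\theta_0$ and $\operatorname{sign}(\theta_0)$. It suffices to consider minimisers with $\|\widetilde\theta_\lambda-\theta_0\|_2<\min_{k\in S}|\theta_{0,k}|$. At such a point, the $\ell_1$ norm is locally constant along $u$. The derivative of the contrast along $u$ therefore vanishes, whatever the value of $\lambda$.

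With the residuals $r_i=Y_{t_{i+1}}-Y_{t_i}+\Delta\,\beta_{t_i}$, this gives

$$|\Sigma_1|\le\|\widetilde\theta_\lambda-\theta_0\|_2\,\Sigma_2,\qquad\Sigma_1=\sum_{i,j}\frac{\Delta\,r^{(j)}_i\,u^TZ^{(j)}_{t_i}}{g(Y^{(j)}_{t_i})^2},\qquad\Sigma_2=\sum_{i,j}\frac{\Delta^2\|Z^{(j)}_{t_i}\|_2^2}{g(Y^{(j)}_{t_i})^2}.\tag{21}$$

**Lower bound on $|\Sigma_1|$.** Since $u\perp\theta_0$, the Gaussian process $u^TZ$ is independent of $(U,Y)$. Given all the paths of $(U,Y)$, the variable $\Sigma_1$ is therefore centred Gaussian.

The variance of $u^TZ_{t_1}$ given $(u^TZ_{t_i})_{i\ge2}$ is at least $c\Delta$. Using $|g(y)|\le|y|$, the conditional standard deviation of $\Sigma_1$ is thus at least

$$c\max_j\frac{|\bar r_j|}{\bar Y_j^2},\qquad\text{where }\ \bar Y_j=\frac{Y^{(j)}_\Delta}{\Delta^{3/2}},\quad\bar r_j=\frac{r_1^{(j)}}{\Delta^{3/2}} .$$

Starting from $0$, the Burkholder and Gronwall inequalities give $\sup_{t\le\Delta}|Y_t|=O(\Delta^{3/2})$, and then $Y_\Delta=-\int_0^\Delta U_t\,\mathrm dt+O(\Delta^2)$. So $\bar Y_j$ converges in law to $\mathcal N(0,a^2/3)$. Its densities are bounded and equicontinuous by Lemma B.1, hence converge locally uniformly. For $n\ge n_0$ they are bounded below on $[-1,1]$.

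By the same lemma, $\bar r_j$ has a bounded density given $X^{(j)}_\Delta$. Consequently,

$$\mathbb P\big(|\bar Y_j|\le t,\ |\bar r_j|\ge c\big)\ge ct\qquad(0<t\le1).$$

For $N\ge R$, take $t=R/N$. The maximum above is then at least $cN^2/R^2$ with probability at least $1-e^{-cR}$. Fix $R$ so that $e^{-cR}\le\varepsilon/4$. For $N<R$, use instead that $\mathbb P(|\bar r_1|/\bar Y_1^2\le t)\to0$ as $t\to0$, uniformly in $n$. In both cases, conditional Gaussianity gives, for a small enough $c$,

$$\mathbb P\big(|\Sigma_1|\ge cN^2\big)\ge1-\varepsilon/2.\tag{22}$$

**Upper bound on $\Sigma_2$.** Split according to the dyadic size of $\|Z_t\|_2/\sqrt t$. By Lemma B.1, for every $r>0$,

$$\mathbb P\big(|Y_t|\le r\|Z_t\|_2\big)\le\mathbb P\big(|Y_t|\le r\sqrt t\big)+\sum_{k\ge0}\frac{\mathbb E\big[\|Z_t\|_2^2;\,|Y_t|\le2^{k+1}r\sqrt t\big]}{4^kt}\le\frac{Cr}t .$$

Thus $\zeta_{ij}=\Delta\|Z^{(j)}_{t_i}\|_2/|Y^{(j)}_{t_i}|$ satisfies $\mathbb P(\zeta_{ij}>x)\le C/(ix)$, and $\mathbb E[\zeta_{ij}^2\wedge x^2]\le Cx/i$. It follows that

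$$\mathbb P\Big(\sum_{i,j}\zeta_{ij}^2\ge x^2\Big)\le\frac1{x^2}\sum_{i,j}\mathbb E[\zeta_{ij}^2\wedge x^2]\le\frac{CN\log n}x .$$

Since $g(y)^{-2}=1+y^{-2}$, the difference $\Sigma_2-\sum\zeta_{ij}^2$ is non-negative with mean at most $CN\Delta$. For a large enough $C$, therefore,

$$\mathbb P\big(\Sigma_2\le CN^2(\log n)^2\big)\ge1-\varepsilon/2.\tag{23}$$

The events in (22) and (23) do not depend on $\lambda$. On their intersection, (21) gives $\|\widetilde\theta_\lambda-\theta_0\|_2\ge c/(\log n)^2$. □
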